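# Likelihood Ratio of Order √(log n) in Two-Hidden-Layer Perceptrons with One Redundant Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the growth of the maximal log likelihood ratio for tanh networks with scalar input, two hidden layers and unrestricted weights, when the first hidden layer has one unit more than the true network. The output is Gaussian with unit variance or binary. The true network has at least two units in its second hidden layer, and satisfies explicit conditions that hold for almost every parameter. For standard normal input, the likelihood ratio is $2\lambda\sqrt{2\log n}+O_p(\log\log n)$, where $\lambda>0$ is an order of contact computed from the true network. An input density proportional to $e^{-|x|^p/p}$, $p\ge1$, gives the order $(\log n)^{1/p}$, and uniform input gives the order $\log n$, each with an exact constant. The tangent cone does not account for these orders: for Gaussian output, the linearized model has the same cone and a likelihood ratio $O_p(\log\log n)$.

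## 1 Introduction

When the true parameter is unidentifiable, the likelihood ratio may diverge with the sample size $n$. Hartigan ([1]) found this for normal mixtures, where the order is $\log\log n$ ([2]). Fukumizu ([3]) used the locally conic models of Dacunha-Castelle and Gassiat ([4]) to explain divergence by the richness of a tangent cone. For perceptrons with one hidden layer, he proved that one redundant unit causes divergence and that two give a lower bound of order $\log n$; see also Hagiwara ([5]). He contrasted this with the order $\log\log n$ for a single step unit ([6]). With bounded weights and a moment condition, the least squares statistic converges in law ([7]). The role of the size of the weights is studied in [8].

These results suggest two questions. Are two redundant units necessary for the order $\log n$? Does the tangent cone determine the order? We show that both answers are negative when there is a second hidden layer. Moreover, orders strictly between $\log\log n$ and $\log n$ occur, which to our knowledge had not been observed for neural networks. For example, take the true function
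$$\varphi_0(x)=\tanh(\tanh x+2)-2\tanh(2\tanh x),\tag{1}$$
and fit a network with two units in each hidden layer. Up to $O_p(\log\log n)$, the likelihood ratio is $4\sqrt{2\log n}$ for standard normal input, and $\frac23\log n$ for uniform input on $[-1,1]$.

The mechanism is as follows. A steep redundant unit shifts the biases of the second layer as $x$ crosses a threshold. The shift can be chosen so that the old and new networks almost agree near an end of the input range, although they differ halfway through the shift. One unit thus produces a narrow bump, and the quality of the agreement decides how many positions are available for it.

For the matching upper bound we must control all sequences of networks that approach the true function. We use the complex poles of a network, following Fefferman ([9]) and later work on identifiability ([10], [11]). We also reduce networks to exponential sums by clearing denominators, as Bioli et al. ([12]) do for one hidden layer.

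## 2 Two-Hidden-Layer Perceptrons and the Order of Contact

### 2.1 Preliminaries

A network with hidden layers of sizes $J,K\ge1$ is a function
$$\varphi(x;\theta)=d+\sum_{k=1}^K b_k\tanh h_k(x;\theta),\qquad h_k=e_k+\sum_{j=1}^J w_{kj}u_j,\qquad u_j=\tanh(a_jx+c_j).$$
The true function is $\varphi_0=\varphi(\cdot\,;\theta_0)$, and its components carry the superscript $0$. The model $\mathcal M$ consists of all networks with layer sizes $J+1$ and $K$. We write $\sigma(y)=1/(1+e^{-y})=\frac12(1+\tanh\frac y2)$.

Given $X=x$, the output has density $r(y|\varphi(x))$. Here $r(y|u)\propto e^{yu-\Psi(u)}$ is either $N(u,1)$, with $\Psi(u)=u^2/2$, or the binary model, with $\Psi(u)=\log(1+e^u)$. Let $(X_i,Y_i)_{i\le n}$ be i.i.d. from the true distribution, and put $\varepsilon_i=Y_i-\Psi'(\varphi_0(X_i))$. The Euclidean product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are applied to the vector of values of a function at $X_1,\dots,X_n$. The likelihood ratio is
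$$L_n(g)=\sum_{i=1}^n\log\frac{r(Y_i|\varphi_0(X_i)+g(X_i))}{r(Y_i|\varphi_0(X_i))},\qquad \hat L_n=\sup_{\varphi\in\mathcal M}L_n(\varphi-\varphi_0).$$
Since $0<\Psi''\le1$,
$$|L_n(g)-L_n(g')|\le|\langle\varepsilon,g-g'\rangle|+(\|g\|+\|g'\|)\|g-g'\|.\tag{2}$$

The input distribution $Q$, with density $q$, is one of the following. In each case $\zeta$ is a coordinate that vanishes at the two ends of the support.

- **(U)** $Q$ is uniform on $(-1,1)$, and $\zeta(x)=1-|x|$.
- **(E$_p$)** $q(x)\propto e^{-|x|^p/p}$ with $p\ge1$, and $\zeta(x)=e^{-|x|}$.

Put $S(t)=Q((t,\infty))$ and $\ell=\log n$. The letters $c,C$ denote positive constants. We write $A\lesssim B$ if $A\le\ell^CB$ for large $n$, with $C$ depending only on $\theta_0$, $Q$ and $r$.

Always $q(x)\ge cS(|x|)$. Set $\delta(x)=\zeta(x)/\ell$ under (U), and $\delta(x)=1/\ell$ under (E$_p$). If $S(|x|)\ge1/n$, then
$$cq(x)\le q(y)\le Cq(x)\ \text{ for }|y-x|\le\delta(x),\qquad \delta(x)q(x)\ge cS(|x|)/\ell.\tag{3}$$

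### 2.2 Order of contact

Let $T_k=\tanh h_k^0$. For $\omega\in[-1,1]^K$, define
$$G(x,\omega)=\sum_{k=1}^K b_k^0\,\frac{(1-T_k(x)^2)\,\omega_k}{1+T_k(x)\,\omega_k}.$$
If $\omega_k=\tanh v_k$, this is $\sum_kb_k^0\{\tanh(h_k^0+v_k)-\tanh h_k^0\}$, the effect of shifting the second-layer biases by $v$. The values $\omega_k=\pm1$ correspond to infinite shifts. With $|\omega|=\max_k|\omega_k|$, we have $|G|\le C|\omega|$.

Near either end of the support, an analytic function of $(u_1^0,\dots,u_J^0)$ has a convergent expansion $\sum_i\gamma_i\zeta^{\mu_i}$. The exponents $0=\mu_0<\mu_1<\cdots$ are the nonnegative integers under (U). Under (E$_p$) they are the numbers $\sum_j2n_j|a_j^0|$ with integers $n_j\ge0$. The *order* of the function at that end is the least $\mu_i$ with $\gamma_i\ne0$. The *order of contact* is
$$\lambda=\sup\{\text{order of }G(\cdot,\omega)\text{ at either end}:\ \omega\in[-1,1]^K,\ \omega\neq0\}.$$

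**[Conditions on the true network (TN)]**

1. All $a_j^0,w_{kj}^0,b_k^0$ are nonzero, and the centers $-c_j^0/a_j^0$ are distinct. No two functions $h_k^0$ are proportional, and no two rows $(w_{kj}^0)_j$ agree up to sign.
2. At each end, the limits of $|T_1|,\dots,|T_K|$ are distinct, and $G(\cdot,\omega)$ has a nonzero limit for every nonzero $\omega\in\{-1,0,1\}^K$.
3. At each end, every nontrivial linear combination of the functions $1-T_k^2$ has order at most $\mu_{K-1}$.

**Lemma 1.** *The conditions [TN] hold for Lebesgue-almost every $\theta_0$. Under [TN], the supremum $\lambda$ is finite and attained, and $\lambda\ge\mu_{K-1}$. Moreover, for all $\omega$ and all $t\ge0$ in the support,*
$$\int_{x>t}G(x,\omega)^2\,dQ\ \ge\ c\,(1+t)^{-C}\,|\omega|^2\,S(t)\,\zeta(t)^{2\lambda}.\tag{4}$$

In particular, $\lambda>0$ if $K\ge2$. If $K=1$, the formula for $G$ gives $\lambda=0$.

### 2.3 Networks close to the true function

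The next proposition shows that at most one first-layer unit can become steep. We omit the index of the sequence.

**Proposition 1.** *Assume [TN]-1, and let a sequence in $\mathcal M$ converge to $\varphi_0$ in $Q$-probability. Along a subsequence, after permutations and sign changes of units, $(b,d)\to(b^0,d^0)$ and one of the following holds.*

*(A) The first-layer slopes are bounded. For real $x$ and complex $z$ with $|z-x|\le c$,*
$$|h_k(z)-h_k(x)|\le C(1+|h_k(x)|)\,|z-x|.$$

*(B) We have $h_k(x)=h_k(x;\theta)+v_k\sigma(\alpha(x-t))$, where $\theta\to\theta_0$ and $|\alpha|\to\infty$. On a fixed interval $I_0$ in the support, $(1+|v|)\,\sigma(\alpha(x-t))\to0$ uniformly.*

Lemma 1 and Proposition 1 are proved in the Appendix.

## 3 Uniform Bounds and the Tangent Cone

### 3.1 Uniform bounds

All the parametric families used below are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ ([13]). So are their holomorphic extensions to discs on which every argument of $\tanh$ has imaginary part in $[-1,1]$. Uniform finiteness and the Vapnik–Chervonenkis property of definable families ([14], Chapters 3 and 5) give the following facts. The constants depend only on the family.

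- **(a)** Each member has a bounded number of intervals of monotonicity.
- **(b)** On a disc as above, a nonconstant member takes each value at a bounded number of points.
- **(c)** For $0<\eta<\|F\|$, the members with $|f|\le F$ on the sample contain an $\eta$-net of size at most $(C\|F\|/\eta)^C$ ([15], Theorem 2.6.7).

Apply (c) with $F=1$ to the unit vectors among the scalar multiples of a family. Given the inputs, the $\varepsilon_i$ are independent and sub-Gaussian. Dudley's bound ([15], Corollary 2.2.8) therefore gives $E\sup_f|\langle\varepsilon,f\rangle|/\|f\|\le C\sqrt\ell$. Thus, with probability tending to one,
$$|\langle\varepsilon,f\rangle|\le\ell\,\|f\|\quad\text{for all members }f.\tag{5}$$

With probability tending to one, we also have
$$\sum_if(X_i)\le2n\!\int\! f\,dQ+C\ell,\qquad n\!\int\! f\,dQ\le2\sum_if(X_i)+C\ell\tag{6}$$
for all $f$ with values in $[0,1]$ whose superlevel sets are unions of a bounded number of intervals. For indicators of intervals, this follows from Bernstein's inequality and a union bound over endpoints at the $i/n$-quantiles. The general case follows by integrating over levels.

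Our envelope functions are
$$F_s(x)=\{1+n\,\mathrm{dist}(S(x),\{0,1,s\})\}^{-1/2},\qquad s\in[0,1].$$
Note that $F_s^2\ge F_0^2=1/(1+nS(|x|))$. By (6), $\|F_s\|^2\le C\ell$ for all $s$.

We need a Remez inequality for functions of bounded valency. Inequalities of this type are known (see [16]), and we include a short proof.

**Lemma 2.** *For every $N$ and $\eta>0$ there is $C$ with the following property. Let $f$ be holomorphic in $|z|<2$, and either constant or taking each value at no more than $N$ points. Then $|f|\ge C^{-1}\max_{[-1,1]}|f|$ on $[-1,1]$ outside a set of length $\eta$.*

*Proof.* Otherwise there are such functions $f_\nu$ with $\max_{[-1,1]}|f_\nu|=1$ and $|f_\nu|<1/\nu$ on sets of length $\eta$. Along a subsequence, the points where $f_\nu\in\{0,1\}$ accumulate only in a finite set $E$. By Montel's theorem, a further subsequence converges locally uniformly off $E$. The limit is not $\infty$, because $|f_\nu|\le1$ on $[-1,1]$. The maximum principle extends the convergence across $E$. The limit has maximum modulus one on $[-1,1]$, so it has finitely many zeros there. This contradicts the choice of $f_\nu$. ∎

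### 3.2 The tangent cone

As in the locally conic parameterization of [3], fix the extra unit $\tanh(ax+c)$, give it outgoing weights $\beta v_k$, and set the other parameters to $\theta_0+\beta\xi$. The velocity of this curve at $\beta=0$ is
$$w(x)=\xi\cdot\nabla_\theta\varphi(x;\theta_0)+\tanh(ax+c)\sum_kb_k^0v_k(1-T_k(x)^2).$$
Let $\mathcal T$ be the set of these functions. The tangent cone consists of the scores $\{y-\Psi'(\varphi_0(x))\}w(x)$, $w\in\mathcal T$. The *linearized model* $\{\varphi_0+w:w\in\mathcal T\}$ replaces each curve by a line, and has the same cone.

**Theorem 1.** *Under (U) or (E$_p$), and for either noise model,*
$$\sup_{w\in\mathcal T,\ \|w\|>0}\frac{\langle\varepsilon,w\rangle^2}{2\|w\|^2}=O_p(\log\log n).$$
*For Gaussian noise, the left side is the likelihood ratio of the linearized model.*

*Proof.* We show that on the event (6), $|w|\lesssim\|w\|F_0$ on the sample. By (c), the unit vectors of $\mathcal T$ then have $\eta$-nets of size $(\ell^C/\eta)^C$, and Dudley's bound proves the theorem.

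Let $x$ be a sample point. If $nS(|x|)\le\ell^3$, the claim follows from $|w(x)|\le\|w\|$. Otherwise put $\delta=\delta(x)$ and $I=[x-\delta,x+\delta]$. It suffices to show that $|w|\ge c|w(x)|$ on a subset of $I$ of length $c\delta$. Indeed, by (a), (3) and (6), this inequality then holds at no fewer than $cnS(|x|)/\ell$ sample points.

Write $w=(1-\chi)A+\chi B$, where $\chi(y)=\sigma(\alpha y+\gamma)$, $\alpha\ge0$, and $A,B$ lie in the span of the partial derivatives of $\varphi$ at $\theta_0$. Let $C_1$ be a large constant. If $\alpha\delta\le C_1$, apply (b) and Lemma 2 to $w$ on the disc of radius $\delta/C_1$ about $x$.

If $\alpha\delta>C_1$, let $\bar A,\bar B$ be the maxima of $|A|,|B|$ on $I$. By Lemma 2, $|A|\ge\bar A/C$ and $|B|\ge\bar B/C$ outside a set of length $\delta/4$. The ratio of $\chi\bar B$ to $(1-\chi)\bar A$ is a multiple of $e^{\alpha y}$. It lies in $[1/(2C),2C]$ only on an interval of length at most $\delta/4$. At the remaining points of $I$,
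$$|w|\ge(2C)^{-1}\max\{(1-\chi)\bar A,\ \chi\bar B\}.$$
Since $\chi$ is monotone, this maximum is at least $|w(x)|/2$ throughout one half of $I$. ∎

## 4 Likelihood Ratio with One Redundant Unit

The effective number of positions for a bump will turn out to be
$$N_n=\sup_t\ \min\{nS(t),\ \zeta(t)^{-2\lambda}\},$$
where $t$ runs over the nonnegative points of the support.

**Theorem 2.** *Assume [TN]. Let the input follow (U) or (E$_p$), and let the output be Gaussian or binary as in Section 2.1. Then there is $C$ such that*
$$\lim_{n\to\infty}\mathrm{Prob}\left(|\hat L_n-\log N_n|\le C\log\log n\right)=1.$$

**Corollary 1.** *Under the same assumptions, let $K\ge2$, so that $\lambda>0$.*

1. *For standard normal input, $\hat L_n=2\lambda\sqrt{2\log n}+O_p(\log\log n)$.*
2. *Under (E$_p$) with $p>1$, $\hat L_n/(p\log n)^{1/p}\to2\lambda$ in probability.*
3. *Under (U) or (E$_1$), $\hat L_n=\frac{2\lambda}{2\lambda+1}\log n+O_p(\log\log n)$. Under (U), $\lambda$ is an integer and $\lambda\ge K-1$.*

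*Proof.* The supremum defining $N_n$ is attained at the point $t_n$ where the two terms agree. Under (U), this gives $N_n\asymp n^{2\lambda/(2\lambda+1)}$. Under (E$_p$), it gives $\log N_n=2\lambda t_n$ with $t_n^p/p+2\lambda t_n=\log n+O(\log\log n)$. ∎

The same computation shows that $N_n\le n^{1-c}$ for large $n$, and that $N_n$ exceeds every power of $\ell$ when $\lambda>0$.

**Example.** For the function (1), put $u=\tanh x$, so that $T_1=\tanh(u+2)$ and $T_2=\tanh 2u$. Condition [TN]-1 is clear. The ends are $u=\pm1$ under (E$_p$) and $u=\pm\tanh1$ under (U). At these four points $|u+2|\ne|2u|$, and $D=2T_2-T_1$ is approximately $0.93$, $-2.69$, $0.83$ and $-2.66$. Condition [TN]-2 could fail only if $D=\pm1$. The Wronskian of $1-T_1^2$ and $1-T_2^2$ in $u$ is a nonzero multiple of $D$, which gives [TN]-3.

Let $\Delta_k$ be the change in $T_k$ at an end caused by a shift $\omega\ne0$. If $G$ vanishes there, then $\Delta_1=2\Delta_2\ne0$, and
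$$\partial G/\partial u=-\Delta_1(2T_1+\Delta_1)+4\Delta_2(2T_2+\Delta_2)=4\Delta_2D\ne0.$$
Hence the greatest order in $u$ is one. So $\lambda=2$ under (E$_p$) and $\lambda=1$ under (U), which gives the values stated in Section 1.

The upper bound in Theorem 2 rests on the following proposition. Define
$$\mathcal G_n=\Big\{g=\varphi-\varphi_0:\ \varphi\in\mathcal M,\ \int\min(g^2,1)\,dQ\le\ell^3/n\Big\}.$$
Let $Z_n$ consist of $0$, the numbers $(1+1/N_n)^{-i}\ge1/n$ with $i=0,1,\dots$, and the images of these points under $s\mapsto1-s$. Then $|Z_n|\le C\ell N_n$.

**Proposition 2.** *Under the assumptions of Theorem 2, there is $C$ such that, for large $n$, every $g\in\mathcal G_n$ satisfies $|g|\le\ell^CF_s$ on the support for some $s\in Z_n$.*

*Proof.* It suffices to show that every sequence $g\in\mathcal G_n$, $n\to\infty$, has a subsequence satisfying the bound with an exponent independent of the sequence. Multiplicative constants may depend on the sequence, since a factor $\ell$ absorbs them. Take the subsequence of Proposition 1. Then $g$ is uniformly bounded, and $\int g^2dQ\lesssim1/n$. In particular, the bound is trivial where $S(|x|)<1/n$.

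**Step 1: a local bound.** Let $A=\ell^4$ in case (A), and $A=\max(|\alpha|,\ell^4)$ in case (B). Put $\rho=1/(A\ell^4)$. On the disc $|z-x|<2\rho$,
$$|h_k(z)-h_k(x)|\le C\ell^{-4}(1+|h_k(x)|).$$
In case (B) this follows from the bound $|\sigma(y+\eta)-\sigma(y)|\le C|\eta|\sigma(y)$ for real $y$ and $|\eta|\le1$, together with $|v_k|\sigma\le|h_k|+C$.

Replace each unit with $|h_k(x)|>\ell^2$ by the constant $\operatorname{sgn}h_k(x)$. This changes $g$ by $O(e^{-\ell^2})$ on the real diameter of the disc. The remaining units have $|\mathrm{Im}\,h_k|\le1$, so (b) and Lemma 2 apply. Up to a negligible error, $g(x)^2$ is thus at most $C$ times the mean of $g^2$ over the interval of length $\rho$ from $x$ toward the origin. Therefore
$$g(x)^2\lesssim A/(nq(x)).\tag{7}$$
If $A=\ell^4$, this gives $|g|\lesssim F_0$. We may therefore assume case (B) with $|\alpha|>\ell^4$. By reflection, we may assume $\alpha>0$.

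**Step 2: reduction to a shift.** On the left half of $I_0$, $|v|\sigma(\alpha(x-t))\le e^{-c\alpha}$. The partial derivatives of $\varphi$ at $\theta_0$ are linearly independent (Lemma 4 in the Appendix), and $\theta\to\theta_0$. Integrating $g^2$ over that half gives $|\theta-\theta_0|^2\lesssim1/n$. Near $\theta_0$, $h_k(x;\theta)$ is Lipschitz in $\theta$ uniformly in $x$. Hence
$$\sup_x|g(x)-G(x,\omega(x))|\lesssim n^{-1/2},\qquad\omega_k(x)=\tanh\{v_k\sigma(\alpha(x-t))\}.\tag{8}$$

Consider the intervals of half-length $\ell^2/\alpha$ centered at $t$ and at the points $t-\alpha^{-1}\log|v_k|$ with $|v_k|>1$. Call them *windows*, and let $[t',t'']$ be their convex hull. Call the components of the rest of $[t',t'']$ *gaps*. Since $e^y/2\le\sigma(y)\le e^y$ for $y\le0$, the vector $\omega(x)$ is within $O(e^{-\ell^2})$ of

- zero, for $x<t'$;
- a nonzero element of $\{-1,0,1\}^K$, on each gap;
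- $\omega^*=(\tanh v_k)_k$, for $x>t''$.

Also $|\omega(x)|\le|\omega^*|$ everywhere.

**Step 3: the two outer regions.** For $x<t'$ we have $|g|\lesssim n^{-1/2}\lesssim F_0$. By (8),
$$\int_{x>t''}G(x,\omega^*)^2\,dQ\lesssim1/n.\tag{9}$$
If $t''\le0$, then (4) and (9) give $|\omega^*|\lesssim n^{-1/2}$, and we are done. So let $t''>0$. For $x>t''$, apply Lemma 2 to $G(\cdot,\omega^*)$ on the disc of radius $2\delta(x)$ about $x$, and average over $[x,x+\delta(x)]$. By (3), (8) and (9), $|g(x)|\lesssim F_0(x)$.

Put $s_0=S(t'')$. If $s_0\ge1/n$, then (4) and (9) give $ns_0|\omega^*|^2\lesssim\zeta(t'')^{-2\lambda}$. Since also $|\omega^*|\le1$, we get $ns_0|\omega^*|^2\lesssim N_n$. This is trivial if $s_0<1/n$. Hence
$$(ns_0/N_n)\sup_x g(x)^2\lesssim1.\tag{10}$$

**Step 4: the transition region.** We claim that, for $x\in[t',t'']$ in the support,
$$S(x)-s_0\lesssim q(x)/\alpha+1/n.\tag{11}$$
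If $|v|\le1$, then $[t',t'']$ is a single window and $t'>-1$. In this case $q(y)\le Cq(x)$ for $y\ge x$, and (11) follows.

If $|v|>1$, then $|\omega^*|\ge\tanh1$, so $s_0\lesssim N_n/n$ and $s_0\to0$. By [TN]-2, there is a fixed $x_1>0$ in the support beyond which $|G(x,\omega)|\ge c$ for all nonzero $\omega\in\{-1,0,1\}^K$. By (8), the gaps have $Q$-measure $\lesssim1/n$ beyond $x_1$. The measures of the windows and of $(t'',\infty)$ also tend to zero. These sets cannot cover $(x_1,\infty)$, so $t'>x_1$ for large $n$. Since $q$ is nonincreasing there, (11) follows.

Combining the boundedness of $g$ with (7), (10) and (11), we obtain on $[t',t'']$
$$g(x)^2\,\{1+n|S(x)-s_0|+ns_0/N_n\}\lesssim1.$$
Choose $s\in Z_n$ with $|s-s_0|\le s_0/N_n+1/n$. Then $|g|\lesssim F_s$ on the whole support. ∎

*Proof of Theorem 2.* We use (5) for finitely many definable families, and (6). These events have probability tending to one.

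**Upper bound.** Let $g=\varphi-\varphi_0$ satisfy $L_n(g)\ge0$. For Gaussian noise, (5) gives $\|g\|\le2\ell$. For binary output, let $\pi_0(x)$ and $\pi_1(x)$ be the success probabilities under $\varphi_0$ and $\varphi$. The inequality $\log y\le2(\sqrt y-1)$ gives $L_n(g)\le\langle\varepsilon,\psi\rangle-\|H\|^2$, where
$$\psi=2\sqrt{\frac{\pi_1}{\pi_0}}-2\sqrt{\frac{1-\pi_1}{1-\pi_0}},\qquad H^2=(\sqrt{\pi_1}-\sqrt{\pi_0})^2+(\sqrt{1-\pi_1}-\sqrt{1-\pi_0})^2.$$
As $\varphi_0$ is bounded, both $\psi^2$ and $H^2$ are comparable with $\min(g^2,1)$. So in either model, (5) gives $\sum_i\min(g(X_i)^2,1)\le C\ell^2$. By (6), $g\in\mathcal G_n$.

Proposition 2 gives $\|g\|\le\ell^{C_2}$ on $\mathcal G_n$, for some $C_2\ge1$. Apply (c) to each of its envelopes. This yields an $\ell^{-C_2-1}$-net $\mathcal N\subset\mathcal G_n$, depending only on the inputs, with $|\mathcal N|\lesssim N_n$. By (2) and (5), $\hat L_n\le\max_{\mathcal N}L_n+1$.

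Given the inputs, $Ee^{L_n(g)}=1$ for each $g$. By Markov's inequality, $\max_{\mathcal N}L_n\le\log|\mathcal N|+\log\ell$ with probability at least $1-1/\ell$. This proves the upper bound.

**Lower bound.** Since $\hat L_n\ge0$, we may assume $\lambda>0$. Let $\omega\neq0$ attain $\lambda$, say at the right end. Put $v_k=\operatorname{artanh}\omega_k$ if $|\omega_k|<1$, and $v_k=\ell^2\omega_k$ otherwise.

Let $h_k^*$ be the limit of $h_k^0$ at that end, and define the profile
$$P(y)=\sum_kb_k^0\{\tanh(h_k^*+v_k\sigma(y))-\tanh h_k^*\}.$$
We first show that $|P|\ge c$ on an interval of length $c$ inside $[-\ell,\ell]$. Nonconstant tanh units that are distinct up to sign are linearly independent together with $1$ ([17]), and the $|h_k^*|$ are distinct. If all $|\omega_k|<1$, it follows that $P$ is a fixed nonzero analytic function of $\sigma(y)$. Otherwise substitute $\sigma(y)=\eta/\ell^2$. Then $P$ converges, locally uniformly in $\eta>0$, to the nonzero analytic function
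$$\sum_{|\omega_k|=1}b_k^0\{\tanh(h_k^*+\omega_k\eta)-\tanh h_k^*\}.$$
Since $y=\log\eta-2\log\ell+o(1)$, the assertion holds in this case too.

Choose $t$ with $nS(t)=N_n/\ell^6$. Then $t>t_n$, so $G(x,\omega)^2\le C/N_n$ for $x>t$. By (6),
$$\|G(\cdot,\omega)1_{(t,\infty)}\|\le C\ell^{-3}.\tag{12}$$
Divide $B=[t,t+\delta(t)]$ into $M=\lfloor nQ(B)/\ell^5\rfloor$ intervals $B_i$ of equal length, with midpoints $m_i$. By (3), $N_n\lesssim M\le n$ and $nQ(B_i)\asymp\ell^5$. For $\alpha\ge\alpha_0=2\ell^2/|B_i|$, set
$$g_{i,\alpha}(x)=G\big(x,(\tanh\{v_k\sigma(\alpha(x-m_i))\})_k\big).$$
Then $\varphi_0+g_{i,\alpha}\in\mathcal M$. Up to $O(\ell^2e^{-\ell^2})$, this function is zero to the left of $B_i$ and equals $G(\cdot,\omega)$ to the right. By (2), (5) and (12),
$$L_n(g_{i,\alpha})=L_n(g_{i,\alpha}1_{B_i})+o(1)\tag{13}$$
uniformly in $i$ and $\alpha$.

Condition on the inputs. Let $P_0$ be the true law of the outputs, and $P_{i,\alpha}$ their law under $\varphi_0+g_{i,\alpha}1_{B_i}$. Because $G$ is bounded, the Kullback–Leibler divergence $D_i(\alpha)$ of $P_{i,\alpha}$ from $P_0$ is comparable with $\|g_{i,\alpha}1_{B_i}\|^2$.

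As $t$ tends to the end of the support, $g_{i,\alpha}(x)=P(\alpha(x-m_i))+o(1)$ on $B_i$. The property of the profile and (6) thus give $D_i(\alpha_0)\ge c\ell^3$. Almost surely no input equals $m_i$, so (12) gives $\limsup_{\alpha\to\infty}D_i(\alpha)\le1$. By continuity, there is a least $\alpha_i\ge\alpha_0$ with
$$D_i(\alpha_i)=\tau:=\log M-\log\log M.$$

The variables $V_i=L_n(g_{i,\alpha_i}1_{B_i})$ are independent under $P_0$. Under $P_{i,\alpha_i}$, the variable $V_i$ has mean $\tau$ and variance comparable with $\tau$. It is a sum of independent terms whose third absolute central moments add up to $O(\tau)$. By the Berry–Esseen theorem, a large constant $C_3$ gives
$$P_{i,\alpha_i}(\tau\le V_i\le\tau+C_3)\ge c/\sqrt\tau.$$
Changing measure, $P_0(V_i\ge\tau)\ge ce^{-\tau}/\sqrt\tau$. Therefore
$$P_0(\max_iV_i<\tau)\le\exp(-c\sqrt{\log M})\to0.$$
Since $\tau\ge\log N_n-C\log\ell$, (13) completes the proof. ∎

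**Remark.** Some restriction on the true network is needed for $\lambda$ to be finite. Suppose two second-layer units have the same incoming weights and the same output weight, but different biases. The shift that exchanges their biases gives $G(\cdot,\omega)\equiv0$.

## 5 Conclusion

For generic scalar-input tanh networks with two hidden layers and one redundant first-layer unit, we have found the likelihood ratio up to $O_p(\log\log n)$ under the input laws (U) and (E$_p$). When the second layer has at least two units, every order $(\log n)^\gamma$ with $0<\gamma\le1$ occurs, and the normal distribution gives $\gamma=1/2$. Thus the two redundant units required for the $\log n$ bound in [3] are no longer needed at this depth. Theorems 1 and 2 also show that the tangent cone does not determine the order, because the dominant alternatives lie far along curves that return close to the true function. The $\log\log n$ term, vector inputs and several redundant units are not treated here.

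## A Lemmas Used in the Proof of Theorem 2

Let $\Pi=i\pi(\mathbb Z+\frac12)$ be the set of poles of $\tanh$. The poles of a nonconstant first-layer unit are simple, lie on the vertical line through its center, and determine the unit up to sign. If a function $H$ has a simple pole at $x_*$, it is locally invertible there. So for large integers $m$ there are points $x_m\to x_*$ with $H(x_m)=i\pi(m+\frac12)$.

The next proof uses the divided-difference argument of Dörge ([18]).

**Lemma 3.** *Let $H,\tilde H$ be meromorphic on $\mathbb C$ and real on $\mathbb R$, and let $H$ have a simple pole at $x_*$. If $\tilde H(x_m)\in\Pi$ for a set of $m$ of positive upper density, then $\tilde H=R(H)$ for a nonzero odd real polynomial $R$.*

*Proof.* Near $x_*$, write $H=i\pi(y+\frac12)$ and $\tilde H=i\pi(f(y)+\frac12)$. Then $f$ is meromorphic at infinity, and is an integer on a set of integers of positive upper density. Let $N\ge1$ exceed the degree of its polynomial part. The set contains $(N+1)$-tuples of bounded diameter that tend to infinity. The $N$-th divided differences of $f$ at these tuples are rationals with bounded denominators. They tend to zero, so they eventually vanish.

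If $f$ were not a polynomial, we would have $f^{(N)}(y)\sim\gamma y^{-N-j}$ with $\gamma\neq0$ and $j\ge1$. The divided differences are averages of $f^{(N)}/N!$, so they would be nonzero. Hence $\tilde H=R(H)$ for a polynomial $R$, which is real because $H$ and $\tilde H$ are real on $\mathbb R$. It maps infinitely many points of $\Pi$ into $\Pi$. Therefore it is nonzero and its even part vanishes. ∎

From now on, $x_*$ is a pole of $u_1^0$. Under [TN]-1, it is a simple pole of every $h_k^0$.

**Lemma 4.** *Assume [TN]-1.*

*(i) Let $H_1,\dots,H_N$ be real linear combinations of $1,u_1^0,\dots,u_J^0$, each involving $u_1^0$, and distinct up to sign. Then $1,\tanh H_1,\dots,\tanh H_N$ are linearly independent.*

*(ii) Define $x_m$ from $H=h_k^0$. For all $m$ outside a set of density zero, $x_m$ is a pole of $T_k$ and of no other $T_l$.*

*(iii) The partial derivatives of $\varphi(\cdot\,;\theta)$ at $\theta_0$ are linearly independent.*

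Part (iii) is a special case of [11], Theorem 1.3, and results of type (i) appear in [9] and [10].

*Proof.* If two such combinations are not proportional, Lemma 3 shows that the points $x_m$ of the first are mapped into $\Pi$ by the second only for $m$ in a set of density zero. Indeed, both have simple poles at $x_*$, so $R$ would be linear. This proves (ii).

For (i), take a relation in which every $\tanh H_l$ occurs. Let $H_1$ have the largest coefficient of $u_1^0$ in modulus, and use it to define $x_m$. If $H_l=\kappa H_1$ with $l\ne1$, then $0<|\kappa|<1$. In that case $\kappa(2m+1)$ is not an integer when $\kappa$ is irrational, or when $m$ is divisible by its denominator. So some $x_m$ is a pole of $\tanh H_1$ alone, which is a contradiction.

For (iii), a vanishing directional derivative reads
$$\dot d+\sum_k\dot b_kT_k+\sum_kb_k^0\dot h_k(1-T_k^2)=0.$$
At the points in (ii), the absence of a double pole forces $\dot h_k(x_m)=0$. As $\dot h_k$ is meromorphic at $x_*$, it vanishes identically. Then (i) gives $\dot b=0$ and $\dot d=0$. Finally,
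$$\dot h_k=\dot e_k+\sum_j\{\dot w_{kj}u_j^0+w_{kj}^0(\dot a_jx+\dot c_j)(1-(u_j^0)^2)\}.$$
Its double poles on the $J$ distinct lines give $\dot a_j=\dot c_j=0$. Its simple poles then give $\dot w_{kj}=0$, and so $\dot e_k=0$. ∎

*Proof of Lemma 1.* Conditions 1 and 2 clearly fail only on a null set. Condition 3 says that the matrix of the first $K$ coefficients of the $K$ functions $1-T_k^2$ is nonsingular. For fixed first-layer parameters with nonzero slopes, its determinant is analytic in $(e_k,w_{kj})$.

Suppose that this determinant vanishes identically. Then a nontrivial combination $\Gamma$ of the first $K$ coefficient functionals annihilates $\operatorname{sech}^2(e+w\cdot(u-u^*))$ for all $(e,w)$, where $u^*$ is the limit of $u=(u_j^0)_j$ at the end considered. Differentiating at $w=0$ shows that $\Gamma$ annihilates every monomial in $u-u^*$. But some monomial has order exactly $\mu_i$, where $i$ is the largest index occurring in $\Gamma$. This is a contradiction, and Fubini's theorem proves the first assertion.

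Now assume [TN]. Lemma 4(i) and the condition on the rows give $G(\cdot,\omega)\not\equiv0$ for $\omega\ne0$. Consider the family $G(\cdot,s\eta)/s$ with $|\eta|=1$ and $0\le s\le1$, where the member at $s=0$ is $\sum_kb_k^0\eta_k(1-T_k^2)$. Each member has finite order, and its coefficients are continuous in $(s,\eta)$. By compactness the orders are bounded, so $\lambda$ is finite and attained.

If $K\ge2$, the first $K-1$ coefficients of $G$ define a map of $\omega$ which has rank $K-1$ at zero, by [TN]-3. It therefore has a nontrivial zero, and $\lambda\ge\mu_{K-1}$. This inequality is trivial for $K=1$. In particular, the members with $s=0$ also have order at most $\lambda$. Write $\lambda=\mu_N$. Compactness gives, near each end,
$$G=\sum_{i\le N}\gamma_i(\omega)\zeta^{\mu_i}+O(|\omega|\zeta^{\mu_{N+1}}),\qquad\max_{i\le N}|\gamma_i(\omega)|\ge c|\omega|.$$

Under (U), rescaling and the equivalence of norms on polynomials of degree at most $N$ give (4) for $t$ near $1$.

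Under (E$_p$), the first $N+1$ Taylor coefficients of $\sum_{i\le N}\beta_ie^{-\mu_iy}$ determine $\beta$. So for small $\delta$, its root mean square on $[0,\delta]$ is at least $c\delta^N|\beta|$. Apply this on $[t,t+t^{-p}]$, with $\beta_i=\gamma_ie^{-\mu_it}$. For large $t$ the remainder is negligible, and $q\ge cS(t)$ on this interval. This gives (4) for large $t$.

In both cases, the remaining $t$ are covered by decreasing $c$. ∎

The next lemma is a variant of Schmidt's compactness theorem for exponential sums ([19]).

**Lemma 5.** *Let $P_\nu\not\equiv0$ be sums of a bounded number of terms $\gamma e^{\beta x}$, with $\beta\in\mathbb R$ and $\gamma\in\mathbb R^M$. Let $I$ be an interval. Along a subsequence and on a subinterval of $I$, suitable multiples $A_\nu e^{-\beta_\nu x}P_\nu$, with $A_\nu>0$, converge uniformly with all derivatives to a nonzero entire function.*

*If $M=1$, then along a subsequence and on a subinterval, either $|P_\nu|\to\infty$ uniformly, or $P_\nu$ converges uniformly to an entire function.*

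*Proof.* Merge equal exponents and discard zero terms. We may assume that all differences of exponents converge in $[-\infty,\infty]$. Group together the terms whose differences stay bounded.

Each group has the form $Be^{\beta x}R(x)$, where $R$ solves a monic linear differential equation with convergent constant coefficients. Choose $B>0$ so that the initial data of $R$ have norm one. Along a subsequence, $R$ converges locally uniformly on $\mathbb C$ to a nonzero entire function.

We may assume that the crossing points of the lines $\beta x+\log B$ converge in $[-\infty,\infty]$. Take a compact subinterval avoiding their limits. There, along a subsequence, one line exceeds each of the others by at least $c$ times the absolute difference of their slopes. Divide by the corresponding factor $Be^{\beta x}$. The other groups then tend to zero with all derivatives.

For the last assertion, apply this to $(P_\nu,1)$, and call the limit $(P,E)$. If $E\not\equiv0$, then $A_\nu$ and $\beta_\nu$ converge, $E$ has no zeros, and $P_\nu\to P/E$. If $E\equiv0$, then $|P_\nu|\to\infty$ away from the zeros of $P$. ∎

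*Proof of Proposition 1.* We repeatedly pass to subsequences and shrink a compact interval $I_0$ in the support. By (a), we may assume that $\varphi-\varphi_0$ is monotone on a neighborhood of $I_0$. It then tends to zero uniformly on $I_0$.

**Step 1: limits of the layers.** After sign changes, each first-layer unit either has convergent parameters or satisfies $a_jx+c_j\to+\infty$ uniformly on $I_0$. Thus $D_1=\prod_j(1+e^{-2(a_jx+c_j)})$ converges to the corresponding product $\bar D_1$ over the convergent units.

Each $h_kD_1$ is an exponential sum with a bounded number of terms. By Lemma 5, after sign changes, either $h_k\to+\infty$, or $h_k\to\bar h_k$ with $\bar h_k\bar D_1$ entire. Hence $D_2=\prod_k(1+e^{-2h_k})$ converges to the product $\bar D_2$ over the convergent $h_k$.

**Step 2: a differential equation.** The function $f=\varphi D_2$ is a linear combination of the $N=2^K$ functions $\exp(-2\sum_{k\in V}h_k)$, $V\subset\{1,\dots,K\}$. The $i$-th derivative of such a function is the function itself times a polynomial $B_{iV}$ in the first-layer units, of degree at most $2i$.

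Consider the $N$ equations $\sum_{i=0}^NE_iB_{iV}=0$ in $N+1$ unknowns. After multiplication by $D_1^{2N}$, their coefficients are exponential sums. Cramer's rule, applied to a maximal nonzero minor, gives a nontrivial solution in exponential sums with a bounded number of terms. Then $\sum_iE_if^{(i)}=0$.

Normalize $(E_i)_i$ by Lemma 5, and pass to the limit in the sense of distributions. We obtain
$$\sum_i\bar E_i\,(\varphi_0\bar D_2)^{(i)}=0,$$
where the $\bar E_i$ are entire and not all zero. The function $\varphi_0\bar D_2$ is meromorphic outside a closed discrete subset of $\mathbb C$, and the equation continues to hold there. Each of its poles must be a zero of the highest nonzero coefficient. So it has no poles in a punctured neighborhood of $x_*$.

**Step 3: the second layer.** Fix $k$, and define $x_m$ from $h_k^0$. By Lemma 4(ii), $x_m$ is a pole of $\varphi_0$ for $m$ in a set of density one. By Step 2, $\bar D_2(x_m)=0$ for all large such $m$. Lemma 3 then gives $\bar h_l=R(h_k^0)$ for some $l$, with $R$ odd.

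Consequently $\bar D_1$ has zeros of order at least $\deg R$ on each of the $J$ lines through the true centers. Each of its at most $J+1$ factors has simple zeros, on at most one line. Thus $J\deg R\le J+1$, and so $\deg R=1$. It also follows that $J$ of the first-layer units, say $u_1,\dots,u_J$, converge in their parameters to nonconstant units $\bar u_j$ with the true centers.

No two $h_k^0$ are proportional, so different $k$ give different $l$. After relabeling, $h_k\to\kappa_kh_k^0$ with $\kappa_k\ne0$ for every $k$. By Lemma 4(i), the limits of $1,\tanh h_1,\dots,\tanh h_K$ are linearly independent, so $(b,d)$ converges. Applying Lemma 4(i) to the resulting representation of $\varphi_0$ gives $\kappa_k=\pm1$. After sign changes, $h_k\to h_k^0$ on $I_0$ and $(b,d)\to(b^0,d^0)$.

**Step 4: the remaining unit.** Let it be $u=\tanh(ax+c)$. If it is constant or equal to some $\pm u_j$, merge it with the other terms. Then the coefficients of $h_k$ converge, and (A) holds.

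Otherwise we replace $u$ by a function $\psi$ that gives the same span together with $1,u_1,\dots,u_J$. In each case below, the pointwise limits of these $J+2$ functions are linearly independent on $I_0$. Hence the coefficients of $h_k$ in this basis converge.

*Suppose that, up to sign, $(a,c)-(a_j,c_j)\to0$ for some $j$.* Take $\psi=(u-u_j)/|(a-a_j,c-c_j)|$. Its limit is a nonzero real affine function times $1-\bar u_j^2$, which has double poles. This gives independence. The derivatives of $\psi$ and of all $u_j$ are uniformly bounded on a fixed strip about $\mathbb R$, so (A) holds.

*Suppose that $a$ is bounded and there is no such $j$.* Take
$$\psi(x)=\frac{u(x)-u(0)}{u'(0)}=\frac{\tanh ax}{a(1+\tanh c\,\tanh ax)}.$$
Its limit is a nonconstant affine function of $x$, of an exponential, or of a unit different from all $\pm\bar u_j$. Comparison of poles gives independence. On $\mathbb R$ we have $\psi'>0$ and $|\psi''|\le2|a|\psi'$, so $\psi'\le1+2|a||\psi|$. On a fixed strip, $|\psi''|\le C|\psi'|$. Hence
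$$|\psi(z)-\psi(x)|\le C(1+|\psi(x)|)\,|z-x|\quad\text{for }|z-x|\le c.$$
The coefficient of $\psi$ in $h_k$ is bounded, and so are the other terms of $h_k$ and their derivatives. This gives (A).

*Suppose that $|a|\to\infty$.* Shrink $I_0$ so that the center $t$ of $u$ stays away from it. Write $u=\pm\{1-2\sigma(\alpha(x-t))\}$, choosing the sign of $\alpha$ so that the sigmoid tends to zero on $I_0$. Let $\psi$ be this sigmoid divided by its maximum on $I_0$. It converges pointwise to the indicator of an endpoint of $I_0$, which gives independence. Since $h_k^0$ is continuous, the coefficient of $\psi$ tends to zero. Thus $h_k^0$ lies in the span of $1,\bar u_1,\dots,\bar u_J$. Comparing poles on each line gives $\bar u_j=\pm u_j^0$. After sign changes the remaining parameters converge to $\theta_0$, and (B) holds. ∎
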